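# Optimal Convergence-Rate Matching Through State-Triggered Control: The Role of Volume Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

State-triggered control can implement a flow with piecewise-constant inputs while nearly keeping the decay rate of its Lyapunov function. We ask how many updates this requires. Let $\kappa$ be the ratio of the Lipschitz constant of the flow to its decay rate. Schemes that hold the sampled feedback need order $\kappa^2$ updates per constant factor of decay, which for the heavy-ball flow cancels the acceleration. We determine the optimal order for control-affine systems with Lipschitz data. In every fixed dimension $n\ge4$ it is $\Theta(H^{1/4}\kappa)$, where $H\in[1,\kappa]$ compares the volume contraction of the flow with its decay rate. Thus $O(\kappa^{5/4})$ updates always suffice, this exponent cannot be improved, and flows with bounded $H$, such as the heavy-ball flow, need only $O(\kappa)$. The upper bound is attained by a causal randomized trigger from a random initial state. The lower bound holds for all piecewise-constant inputs. For bounded $H$, we also give a discretization that uses $O(\kappa)$ evaluations of the vector field and the Lyapunov function, even when the vector field is discontinuous.

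## 1 Introduction

Vaquero and Cortés [1] proposed discretizing optimization flows by letting a Lyapunov function decide when to resample. The resulting iteration inherits the decay of the flow per unit of time, so its speed is determined by the frequency of its updates. They did not observe acceleration, and suggested that other integrators and triggers might recover it. This paper determines how few updates any trigger can use in their general framework, when the input enters affinely.

**Summary of Results**

Consider a flow with Lipschitz constant $L$ and a certificate $\dot V\le-\alpha V$, and put $\kappa=L/\alpha$. The usual analysis absorbs the sampling error into the margin $\alpha$. It permits holds of length of order $\alpha/L^2$, hence order $\kappa^2$ updates per constant factor of decay.

We show that the unavoidable cost is governed by a different quantity. Suppose that the divergence of the flow on $\mathbb R^n$ is at least $-nH\alpha$.

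- An event-triggered design retains any fixed fraction of the decay rate with $O(\sqrt n\,H^{1/4}\kappa+nH)$ expected updates per constant factor of decay (Theorem 3.2). Only first derivatives of the dynamics enter the bound.
- For all large $\kappa$ and all $H\in[1,\kappa]$, some system requires $\Omega(H^{1/4}\kappa)$ updates, even when inputs and switching times are planned with full knowledge of the model (Theorem 3.4).
- For fixed $n$ and $H$, a self-triggered discretization makes the total number of evaluations linear in $\kappa$, without any continuity of the vector field (Theorem 3.5).

Our designs convert the Lyapunov inequality into an inequality that is linear in a probability flux, and reproduce that flux without error. They evaluate $V$. For the heavy-ball certificate this requires the minimizer, so we do not claim a new black-box optimization method.

**Related Work**

**State-Triggered Control.** Classical triggers hold the last sampled value of the feedback [3]. Proskurnikov and Mazo [4] obtain a positive dwell time at any rate below that of a control Lyapunov function. Sampled-data redesign [5, 6] modifies the held value through expansions in the sampling period, which require higher derivatives. Our exponent $1/4$ has a counterpart for smooth problems in fourth-order commutator-free integrators and their order barrier [8, 9]. We know of no earlier sharp update count for Lipschitz systems, or of one governed by volume contraction.

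**Discretization of Optimization Flows.** Continuous models of acceleration appear in [10, 11]. Their discretizations exploit extra smoothness [12], convexity [13], or the particular form of the heavy-ball dynamics [2]. Constant heavy-ball parameters do not accelerate [14], and randomized schedules are studied in [15]. We assume neither convexity nor a particular form of the flow.

**Densities and Jump Processes.** The passage from $V$ to the density $V^{-\beta}$ is due to Rantzer [16]. Choosing jump rates and kernels to preserve a density is established practice for piecewise-deterministic processes [17], both in control [18] and in sampling [19, 20]. Our jump rule is of this kind. The acceptance rule in Theorem 3.5 follows the idea of nonreversible Metropolis chains [21]. Our contribution is to use these devices to transfer Lyapunov decay, to count the resulting events, and to prove the count optimal.

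## 2 Preliminaries

### 2.1 Notation and Assumptions

Norms are Euclidean or induced, $B_r$ is the ball of radius $r$ about the origin, and $a_\pm=\max\{\pm a,0\}$. Consider

$$\dot p=X(p,u)=X_0(p)+G(p)u,\qquad p\in\mathbb R^n,\quad u\in\mathbb R^m,\quad m\le n.\tag{1}$$

We are given a feedback $k$, with closed loop $Y(p)=X(p,k(p))$, and a continuous function $V$ with $V(0)=0$.

**Assumption 2.1.** On $\mathbb R^n\setminus\{0\}$, the maps $X_0,G,k$ are $C^1$ and $V$ is $C^2$. There are constants $c\ge1$, $r_0>0$, $0<\alpha\le L$ and $1\le H\le\kappa:=L/\alpha$ such that, on this set,

- **(A1)** $V\ge\|p\|^2/r_0^2$, $\ \|\nabla V\|\le c\sqrt V$, and $\|\nabla^2V\|\le c$;
- **(A2)** $\|Y\|\le L\sqrt V$, $\ \|DY\|\le L$, $\ \|Dk\|\le L$, $\ \|G\|\le c$, and $\|DG[w]\|\le c\|w\|/\sqrt V$ for all $w$;
- **(A3)** $\langle\nabla V,Y\rangle\le-\alpha V$ and $\operatorname{div}Y\ge-nH\alpha$.

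The divergence condition excludes no system, since (A2) implies it with $H=\kappa$. Throughout, $C$ denotes constants that depend only on $c$.

### 2.2 Sample-and-Hold Implementations

An *implementation* is a piecewise-constant input for (1). Its intervals of constancy are *holds*, and its switches are *updates*. Discretization of a flow is the special case $X_0=0$, $G=I$, $k=Y$. There, holding $u=k(p(t_i))$ gives the variable-stepsize forward-Euler method of [1].

Our guiding example is the heavy-ball flow. Let $f\in C^2(\mathbb R^d)$ satisfy $\mu I\preceq\nabla^2f\preceq L_fI$ with $\mu>0$, let $x_*$ be its minimizer, and let $0<s\le1/L_f$. The flow and its certificate are

$$\dot x=v,\qquad\dot v=-2\sqrt\mu\,v-(1+\sqrt{\mu s})\nabla f(x),\tag{2}$$

$$V=(1+\sqrt{\mu s})(f(x)-f(x_*))+\tfrac14\|v\|^2+\tfrac14\|v+2\sqrt\mu(x-x_*)\|^2.$$

It is known that $\dot V\le-\frac{\sqrt\mu}4V$ ([11], restated as Theorem 3.1 of [1]). The divergence of (2) is $-2d\sqrt\mu$. In the coordinates $p=(\sqrt{L_f}(x-x_*),v)$, Assumption 2.1 holds with

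$$c=5,\qquad L=9\sqrt{L_f},\qquad r_0=2\sqrt{L_f/\mu},\qquad\kappa=36\sqrt{L_f/\mu},\qquad H=4.$$

The next observation shows that both the held values and the update times must be designed, even for bounded $H$. Its proof is in the supplementary material.

**Proposition 2.2.**

*(i) For (2) with $f(x)=\frac{L_f}2\|x\|^2$ and $L_f\ge2\mu$, forward Euler with arbitrary stepsizes needs at least $\frac{L_f}{2\mu}\ln\frac1{C\epsilon}$ steps to reduce $V$ by a factor $\epsilon$.*

*(ii) Let $M=\lfloor\sqrt\kappa\rfloor$ and $h\ge4\pi/(ML)$. Some planar system satisfies Assumption 2.1 with $c=2$, $H=1$ and has the following property. If the input is constant on each $[ih,(i+1)h)$, with norm at most $M^2L\|p(ih)\|/16$, then $V(p(t))\ge V(p(0))/4$ for all $t$.*

Part (i) confirms the suspicion in [1] that forward Euler prevents acceleration. By part (ii), a single sampling period for the whole class costs $\Omega(\kappa^{3/2})$ updates per time $1/\alpha$, unless gains of order $\kappa L$ are used.

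### 2.3 From Lyapunov Functions to Densities

Fix the fraction $\sigma\in(0,1/2]$ of the decay rate that may be lost, and set

$$\beta=\frac{4nH}\sigma,\qquad\Gamma=\frac{H\alpha}{3c^3},\qquad\rho=V^{-\beta},\qquad b=\frac{G^T\nabla V}{\sqrt V}.$$

We add a small damping term to the feedback:

$$\tilde k=k-\Gamma G^T\nabla V,\qquad\tilde Y(p)=X(p,\tilde k(p)).$$

The product rule gives $\|D(G^T\nabla V)\|\le2c^2$ and $\|D(GG^T\nabla V)\|\le3c^3$. Since $H\alpha\le L$,

$$\|b\|\le c^2,\qquad\|D\tilde k\|\le2L,\qquad\|\tilde Y\|\le2L\sqrt V,\qquad\operatorname{div}\tilde Y\ge-2nH\alpha.\tag{3}$$

Moreover, $\langle\nabla V,\tilde Y\rangle\le-(\alpha+\Gamma\|b\|^2)V$. Consequently,

$$q:=\frac{\operatorname{div}(\rho\tilde Y)}\rho\ge\beta a+\eta,\qquad a:=(1-\sigma)\alpha+\Gamma\|b\|^2,\qquad\eta:=2nH\alpha.\tag{4}$$

We also record that $a\le c\eta$. Inequality (4) is the certificate that our implementation preserves.

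## 3 Triggered Discretization of Lyapunov-Certified Flows

Let $\varphi_p$ be the Gaussian density on $\mathbb R^m$ with mean $\tilde k(p)$ and covariance $\delta^2V(p)I$, where

$$\delta=L\sqrt{\sigma/n}\;H^{-1/4}.$$

Put $\Pi(p,u)=\rho(p)\varphi_p(u)$. Because $X$ is affine in $u$, the average flux of the held inputs is exactly that of the feedback: $\int\Pi X\,du=\rho\tilde Y$. The imbalance of an individual input is measured by

$$J(p,u)=q(p)-\frac{\operatorname{div}_p(\Pi X)(p,u)}{\Pi(p,u)}.\tag{5}$$

The supplementary material computes $J$, which is a cubic polynomial in $u$, and proves the following bound.

**Proposition 3.1.** *For every $p\ne0$, we have $\int J\varphi_p\,du=0$ and $\int J^2\varphi_p\,du\le\Lambda(p)^2$, where*

$$\Lambda(p)=\beta\delta\|b(p)\|+\frac{4L^2}\delta+3c^2n\delta+5c\sqrt n\,L.$$

Define the triggering intensity $\lambda=\Lambda+J_+$. Since $J$ has mean zero,

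$$Z(p):=\int\lambda\varphi_p\,du=\int(\Lambda+J_-)\varphi_p\,du\in[\Lambda(p),2\Lambda(p)].$$

---

**Algorithm 1:** Flux-balancing event-triggered implementation

**Initialization:** initial state $p(0)$, tolerance $\epsilon$. Set $t_0=0$ and draw $u_0\sim\varphi_{p(0)}$.

**For** $i=0,1,\dots$, stopping as soon as $V(p(t))\le\epsilon$:

1. Draw an independent exponential variable $E_i$ of mean one.
2. Hold $u_i$ until the time $t_{i+1}$ at which $\int_{t_i}^{t_{i+1}}\lambda(p(t),u_i)\,dt=E_i$.
3. At $p=p(t_{i+1})$, draw $u_{i+1}$ from the density $\big(\Lambda(p)+J_-(p,\cdot)\big)\varphi_p(\cdot)/Z(p)$.

---

The rule uses only quantities at the current state and makes no prediction of the trajectory.

**Theorem 3.2.** *Let Assumption 2.1 hold and let $\epsilon\in(0,1)$. Suppose that $V(p(0))\le1$ and that $p(0)$ has a density bounded by $K/\operatorname{vol}(B_{r_0})$. Put*

$$R=1+\ln\frac1\epsilon+\frac1n\ln(cK).$$

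*Almost surely, Algorithm 1 stops at a finite time $\tau$ after a finite number $N$ of updates. Moreover,*

*(i) for all $t\ge0$ and $\theta\ge1$,*

$$\mathbb P\big(t<\tau,\ V(p(t))>\theta e^{-(1-\sigma)\alpha t}\big)\le2K\theta^{-\beta/2};$$

*(ii) $\mathbb E\tau\le R/((1-\sigma)\alpha)$;*

*(iii) $\mathbb EN\le C\big(\sqrt{n/\sigma}\,H^{1/4}\kappa+nH/\sigma\big)R$.*

For fixed $n$ and $\sigma$, every system in the class is therefore implemented with $O(\kappa^{5/4}R)$ updates. For the heavy-ball flow, the count is $O((\sqrt{dL_f/\mu}+d)R)$, which has the accelerated dependence on $L_f/\mu$.

To prepare the proof, write $K_0=K/\operatorname{vol}(B_{r_0})$ and $\mathcal D=\{V>\epsilon\}\times\mathbb R^m$. Note that $K\ge1$ by (A1). Along a hold, $\sqrt V+\|u-k(p)\|$ obeys a linear differential inequality, so there is no finite escape time. Let $\tau'$ be the time at which the algorithm stops or its updates accumulate, and set $t_i=\infty$ for updates that do not occur.

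**Lemma 3.3.** *Let $W(p,u)>0$ be measurable with $\int\lambda W\varphi_p\,du\le Z(p)$ for all $p\neq 0$, and let*

$$M_t=\exp\Big(\int_0^tq(p(r))\,dr\Big)\prod_{0<t_i\le t}W(p(t_i),u_{i-1}).$$

*Then, for all $t\ge0$ and measurable $\psi\ge0$,*

$$\mathbb E\big[M_t\,\psi(p(t),u(t));\ t<\tau'\big]\le K_0\int_{\mathcal D}\psi\,\Pi.$$

*Proof.* Restrict the expectation to paths with at most $j$ updates in $(0,t]$. We show by induction that the resulting measure has a density $\Theta^j_t\le K_0\Pi$, starting from $\Theta_t^{-1}=0$. The initial joint density $\Theta_0$ is at most $K_0\Pi$, because $\rho\ge1$ on $\{V\le1\}$.

By the induction hypothesis, the weighted rate at which the first $j$ updates deliver mass to $(p,u)$ at time $r$ is

$$S_r(p,u)=\frac{(\Lambda+J_-)\varphi_p(u)}{Z(p)}\int(\lambda W\Theta_r^{j-1})(p,u')\,du'\le K_0(\Lambda+J_-)\Pi.$$

Fix $z\in\mathcal D$ and let $z_r$ be the held trajectory with $z_t=z$. Let $I$ be the interval of those $r\in[0,t]$ for which this trajectory stays in $\mathcal D$ on $[r,t]$. Put

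$$\mathcal E_r=\exp\int_r^t(q-\lambda-\operatorname{div}_pX)(z_{r'})\,dr'.$$

Its three terms account for the weight, the probability of no update, and the Jacobian of the held flow. Decomposing at the last update gives

$$\Theta_t^j(z)=\mathbf 1_{\{0\in I\}}\Theta_0(z_0)\mathcal E_0+\int_IS_r(z_r)\mathcal E_r\,dr.$$

On the other hand, (5) gives

$$\frac d{dr}\big[\Pi(z_r)\mathcal E_r\big]=\big((\lambda-J)\Pi\big)(z_r)\,\mathcal E_r=\big((\Lambda+J_-)\Pi\big)(z_r)\,\mathcal E_r.$$

Integrating over $I$ yields $\Theta_t^j(z)\le K_0\Pi(z)$. Now let $j\to\infty$. $\square$

*Proof of Theorem 3.2.* By (A1) and $\beta\ge n$, for every $x>0$,

$$K_0\int_{V>x}\rho\le K_0\int\max\{x,\|p\|^2/r_0^2\}^{-\beta}dp\le2Kx^{n/2-\beta}.\tag{6}$$

Apply Lemma 3.3 with $W\equiv1$ and $\psi=\mathbf 1_{\{V>x\}}$, where $x=\theta e^{-(1-\sigma)\alpha t}$. Since $q\ge\beta(1-\sigma)\alpha$, this proves (i) with $\tau'$ in place of $\tau$.

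Next let $T=\min\{\tau',t_j,j\}$ for an integer $j\ge1$. Define $\tilde M$ like $M$, with $\beta a$ in place of $q$, so that $\tilde M_t\le e^{-\eta t}M_t$ by (4). Between updates, $\tilde M$ grows at relative rate $\beta a$. At updates, which have intensity $\lambda$, it is multiplied by $W$. The compensation formula and Lemma 3.3 give

$$\begin{aligned}\mathbb E\tilde M_T&\le1+\mathbb E\int_0^T\tilde M_t\big(\beta a+\lambda(W-1)_+\big)dt\\&\le1+\frac{K_0}\eta\int_{\mathcal D}\big(\beta a+\lambda(W-1)_+\big)\Pi.\end{aligned}\tag{7}$$

We use (7) twice. First take $W\equiv1$. By (6), $a\le c\eta$ and $\beta\ge8n$,

$$\mathbb E\tilde M_T\le3cK\beta\epsilon^{-\beta}\le e^{\beta R}.$$

Jensen's inequality gives $\mathbb E\int_0^Ta\,dt\le R$, and therefore

$$\mathbb ET\le\frac R{(1-\sigma)\alpha},\qquad\mathbb E\int_0^T\|b\|^2dt\le\frac R\Gamma.\tag{8}$$

By Cauchy–Schwarz, $\mathbb E\int_0^T\|b\|\,dt\le CR/(\alpha\sqrt H)$. The choice of $\delta$ now yields

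$$\mathbb E\int_0^T\Lambda\,dt\le\frac{CR}\alpha\Big(\frac{n\sqrt H}\sigma\delta+\frac{L^2}\delta+\sqrt nL\Big)\le C\sqrt{n/\sigma}\,H^{1/4}\kappa R.\tag{9}$$

It remains to count updates. Call an update *large* if $J>8\Lambda$ just before it, and *small* otherwise. Let $N_\ell$ and $N_s$ be their numbers up to $T$. Small updates have intensity at most $9\Lambda$, so

$$\mathbb EN_s\le9\,\mathbb E\int_0^T\Lambda\,dt.\tag{10}$$

For large updates, take $W=4$ on $\{J>8\Lambda\}$ and $W=1/2$ elsewhere. Proposition 3.1 gives

$$\int_{J>8\Lambda}\lambda\varphi_p\,du\le\Big(\frac1{64}+\frac18\Big)\Lambda,\qquad\text{so}\qquad\int\lambda W\varphi_p\,du\le\frac Z2+\frac72\cdot\frac9{64}\Lambda\le Z.$$

Thus $W$ is admissible. Since $Z\le2\Lambda\le C\beta L$, inequality (7) gives $\mathbb E\tilde M_T\le C\kappa e^{\beta R}$. Also, $\tilde M_T\ge4^{N_\ell}2^{-N_s}$. By Jensen's inequality,

$$(\ln4)\,\mathbb EN_\ell\le(\ln2)\,\mathbb EN_s+\beta R+\ln(C\kappa).$$

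Together with (9) and (10), this bounds $\mathbb E(N_\ell+N_s)$ by the right side of (iii), uniformly in $j$.

Let $j\to\infty$. Both $\tau'$ and the number of updates before it have finite mean. Hence updates do not accumulate, $\tau'=\tau$ almost surely, and all claims follow. $\square$

The fourth root comes from the balance in (9). A narrow input distribution must be refreshed often as the feedback moves, while a wide one perturbs $V$ quickly. We next show that no other design improves on this balance.

**Theorem 3.4.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge4$, $\kappa\ge64000$ and $1\le H\le\kappa$. Then some system satisfies Assumption 2.1 with $c=2$, $V=\|p\|^2$, constant $G$ and linear $k$, and has a nonempty open cone of initial states from which every piecewise-constant input needs at least*

$$c_0\,H^{1/4}\kappa\,\ln\frac{V(p(0))}{2\epsilon}$$

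*holds to reach $\{V\le\epsilon\}$.*

*Proof.* Put $\omega=L/8000$ and $\nu=\min\{H\alpha,\omega/8\}$. Then $\nu\ge\alpha$ and $\nu\ge H\alpha/64000$. Write $p=(z,e,y)\in\mathbb C\times\mathbb C\times\mathbb R^{n-4}$ and $\chi=|e|^2/\|p\|^2$. With input $u\in\mathbb C$, consider

$$\dot z=\Big(i\omega-\frac\alpha2+\nu\chi\Big)z,\qquad\dot e=u-\frac L4z,\qquad\dot y=-\frac\alpha2y,$$

and the feedback $k(p)=\frac L4z-(\frac\alpha2+\nu)e$. In closed loop,

$$\dot V=-\alpha V+2\nu(\chi|z|^2-|e|^2)\le-\alpha V,$$

$$\operatorname{div}Y=-\frac{n\alpha}2-2\nu+2\nu\chi\Big(1-\frac{|z|^2}V\Big)\ge-nH\alpha.$$

Since $\|\nabla\chi\|\le1/\|p\|$, we have $\|DY\|\le\omega+\alpha/2+2\nu\le L$. The remaining conditions are immediate.

Take an initial state with $|z|^2>V/2$. Under any input,

$$g:=\frac d{dt}\ln|z|=-\frac\alpha2+\nu\chi\in\Big[-\frac\alpha2,\frac\omega8\Big].$$

In particular, $|g|\le\omega/8$ and $\|y\|\le|z|$ at all times. Define $\ell$, $A$ and $h$ by

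$$\ell=\sqrt{6\alpha/\nu},\qquad A=\frac{L\omega}{12},\qquad h=16\sqrt{\ell/A}.$$

Then $\omega h\le1$ and $h\le CH^{-1/4}/L$.

We claim that $|z(t+h)|\ge|z(t)|$ whenever $u$ is constant on $[t,t+h)$. On that interval, set $\bar z=z(t)$ and $\psi=\operatorname{Re}(ie/\bar z)$. Since $\ddot e=-\frac L4(i\omega+g)z$,

$$\ddot\psi=\frac L4\operatorname{Re}\Big((\omega-ig)\frac z{\bar z}\Big)\ge\frac{L\omega}4\exp(-1/8)\Big(\cos1-\frac18\Big)\ge A.$$

The function $\psi$ has at most two intervals of monotonicity. On each, $|\psi(r)-\psi(r')|\ge A(r-r')^2/2$. Hence $\{|\psi|\le\ell\}$ has measure at most $4\sqrt{\ell/A}=h/4$.

At all other times in the interval, $|e|\ge\ell|\bar z|$ and $|z|^2+\|y\|^2\le3|\bar z|^2$. Thus

$$\chi\ge\frac{\ell^2}{\ell^2+3}\ge\frac{\ell^2}9=\frac{2\alpha}{3\nu}.$$

It follows that $\int_t^{t+h}g\ge-\frac{\alpha h}2+\frac{3h}4\cdot\frac{2\alpha}3=0$, which proves the claim.

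Split each hold into intervals of length $h$ and one shorter remainder. Only the remainder can produce a net decrease of $\ln|z|^2$, and that decrease is at most $\alpha h$. Reaching $V\le\epsilon$ therefore takes at least $\ln(|z(0)|^2/\epsilon)/(\alpha h)$ holds. $\square$

If $p(0)$ is uniform on the part of this cone where $1/2\le V\le1$, then $K$ depends only on $n$. Theorems 3.2 and 3.4 thus match: in fixed dimension, the optimal worst-case number of updates is

$$\Theta\big(H^{1/4}\kappa\ln(1/\epsilon)\big).$$

Algorithm 1 monitors its trigger continuously. In a numerical method, monitoring also has a cost. The next design counts every evaluation, starts from any state, and needs no derivatives. Write $U=\sqrt V$ and set

$$\gamma=4n\max\{H,\ln(3cr_0)\},\qquad\vartheta=\frac1{512\,c\,(n+2)\kappa}.$$

---

**Algorithm 2:** One stage of the self-triggered discretization

**Initialization:** a state $\bar p\neq0$. Set $\bar U=U(\bar p)$ and $r=\bar U/(8c\gamma)$. Draw $p$ uniformly from $\bar p+B_{\bar U/(2c)}$.

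**Repeat** $\lceil36\gamma/\vartheta\rceil$ times:

1. Draw $w\in B_r$ and $t\in[0,1]$ uniformly and independently, and put $y=p+tw$.
2. Replace $p$ by $p+w$ with probability
$$\frac14\Big(\frac{U(p)}{U(y)}\Big)^{\gamma}\Big(1+\frac{\langle Y(y),w\rangle}{rLU(y)}\Big).$$
3. If $U(p)\le\bar U/4$, **return** $p$.

If nothing was returned, restart from $\bar p$.

---

**Theorem 3.5.** *Let $c,H,\kappa\ge1$. Suppose that $U$ is $c$-Lipschitz, $U(0)=0$ and $U\ge\|p\|/r_0$. Let $Y$ be measurable with $\|Y\|\le LU$. Suppose that the first inequality in (A3) holds almost everywhere and the second holds in distributions on $\mathbb R^n\setminus\{0\}$. From any initial state, successive stages of Algorithm 2 reduce $V$ by a factor $\epsilon\in(0,1)$ using*

$$O\Big(c\,n^2\big(H+\ln(3cr_0)\big)\,\kappa\,\lceil\ln(1/\epsilon)\rceil\Big)$$

*evaluations of $Y$ and $V$ in expectation. The implied constant is absolute.*

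The proof is in the supplementary material. For comparison, an analysis that absorbs an error of finite order $j$ into the decay margin gives $\kappa^{1+1/j}$ steps per constant factor of decay, and requires the corresponding regularity of $Y$.

## 4 Conclusions and Future Work

In fixed dimension, the cost of matching a Lyapunov decay rate with piecewise-constant inputs is set by the volume contraction of the closed loop. The quadratic loss of forward Euler can always be reduced to the exponent $5/4$, and it disappears when $H$ is bounded. Several questions remain open.

*Certificates that depend on the optimizer.* The triggers in [1] avoid the minimizer by using convexity, whereas ours evaluate $V$. It would be valuable to know which families of certificates admit one common flux-balancing rule.

*Dimension and evaluation count.* We have not shown that the powers of $n$, or the dependence on $H$ in Theorem 3.5, are optimal.

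*Higher-order holds.* Theorem 3.4 concerns piecewise-constant inputs. The optimal exponents for polynomial holds and smoother feedback laws are not determined here.

# Supplementary Material

## 1 Sample-and-Hold Case

**Proof of Proposition 2.2**

(i) Put $\bar L=(1+\sqrt{\mu s})L_f$ and $w=v+(\sqrt\mu+i\sqrt{\bar L-\mu})x$. Then $\dot w=(-\sqrt\mu+i\sqrt{\bar L-\mu})w$, and $\|w\|^2$ is within absolute constant factors of $V$. An Euler step of size $h$ multiplies $\|w\|^2$ by

$$1-2h\sqrt\mu+h^2\bar L\ge1-\mu/\bar L\ge e^{-2\mu/L_f}.$$

(ii) The example is a nonlinear form of pathological sampling [7]. Choose $\omega\in[L/4,L/2]$ with $M\omega h\in2\pi\mathbb N$. In polar coordinates $p=re^{i\phi}$, with $u\in\mathbb C$, take

$$\dot\phi=\omega,\qquad\dot r=\frac1M\operatorname{Re}\big(ue^{-iM\phi}\big),\qquad k=-\frac{M\alpha}2re^{iM\phi},\qquad V=r^2.$$

Then $Y=(i\omega-\alpha/2)p$, $\|Dk\|=M^2\alpha/2\le L$ and $\|DG[w]\|\le2\|w\|/r$. So Assumption 2.1 holds with $c=2$ and $H=1$.

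Over one hold, $\dot r$ integrates to zero. Within that hold, $r$ moves by at most $2\|u\|/(M^2\omega)$, which is at most half its initial value. $\square$

**Proof of Proposition 3.1**

Put $\Delta=\delta\sqrt V$ and $\xi=(u-\tilde k)/\Delta$, so that $\xi$ is standard Gaussian under $\varphi_p$. Let $g\in\mathbb R^m$ list the divergences of the columns of $G$. By (A2), $\|g\|\le cn/\sqrt V$.

We have $X=\tilde Y+G(u-\tilde k)$ and $\ln\Pi=\ln\rho-m\ln\Delta-\frac12\|\xi\|^2+\text{const}$. Differentiating with $u$ fixed gives

$$\operatorname{div}_pX=\operatorname{div}\tilde Y+\Delta\langle g,\xi\rangle-\operatorname{tr}(D\tilde k\,G),$$

$$\langle\nabla_p\ln\Pi,X\rangle=\langle\nabla\ln\rho,\tilde Y\rangle-\beta\delta\langle b,\xi\rangle+(\|\xi\|^2-m)\frac{\langle\nabla V,X\rangle}{2V}+\frac{\langle\xi,D\tilde k\,X\rangle}\Delta.$$

Substituting into (5),

$$-J=\underbrace{\langle w,\xi\rangle}_{I}+\underbrace{\langle\xi,A\xi\rangle-\operatorname{tr}A}_{II}+\underbrace{(\|\xi\|^2-m)\Big(\frac{\langle\nabla V,\tilde Y\rangle}{2V}+\frac\delta2\langle b,\xi\rangle\Big)}_{III},$$

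where $w=D\tilde k\,\tilde Y/\Delta+\Delta g-\beta\delta b$ and $A=D\tilde k\,G$. Each term has mean zero. We bound their $L^2$ norms using (3).

- **Term $I$** has norm $\|w\|\le4L^2/\delta+cn\delta+\beta\delta\|b\|$.
- **Term $II$** has norm at most $\sqrt2\|A\|_F\le2cL\sqrt{2m}$.
- **Term $III$** has norm at most $cL\sqrt{2m}+\frac12c^2\delta\sqrt{2m+8}$. Here we use $\mathbb E(\|\xi\|^2-m)^2=2m$ and $\mathbb E[(\|\xi\|^2-m)^2\xi_1^2]=2m+8$.

Since $m\le n$, the sum is at most $\Lambda(p)$. $\square$

## 2 Self-Triggered Case

**Proof of Theorem 3.5**

The hypotheses and the algorithm are invariant under rescaling the state, so assume $\bar U=1$. Note that $cr_0\ge1$. Put

$$\varrho=U^{-\gamma},\qquad F=\frac{\varrho Y}{LU},\qquad\mathcal O=\{U>1/4\}.$$

Then $\|F\|\le\varrho$. Away from the origin, $\varrho/U$ is locally Lipschitz and $Y$ is locally bounded. The product rule gives, in distributions,

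$$\operatorname{div}F\ge\Big(\frac{\gamma+1}2-nH\Big)\frac\varrho{\kappa U}\ge\frac\gamma{4\kappa}\frac\varrho U.\tag{11}$$

For $p\in\mathcal O$ and $y\in p+B_r$, we have $|U(y)/U(p)-1|\le1/(2\gamma)$. Thus $\varrho(y)/\varrho(p)\in[1/2,2]$, and the acceptance probability lies in $[0,1]$.

**One step.** Define

$$S(p,p+w)=\int_0^1\varrho(p+tw)\,dt,\qquad A(p,p+w)=\int_0^1\langle F(p+tw),w\rangle\,dt.$$

The function $S$ is symmetric, $A$ is antisymmetric, and $|A|\le rS$. The proposal $p+w$ is accepted with probability $(S+A/r)/(4\varrho(p))$. One step therefore takes the density $\varrho\mathbf 1_{\mathcal O}$ to a density whose value at $p\in\mathcal O$ is at most

$$\varrho(p)-\frac1{2r}\mathbb E_wA(p,p+w).$$

Write $w=-\frac12\nabla_w(r^2-\|w\|^2)$ and integrate by parts. Using (11) and $\mathbb E_w(r^2-\|w\|^2)=2r^2/(n+2)$, we get

$$\mathbb E_wA(p,p+w)\ge\Big(\int_0^1\frac t2\,dt\Big)\frac{2r^2}{n+2}\cdot\frac{\gamma\varrho(p)}{16\kappa U(p)}.$$

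Hence the new density on $\mathcal O$ is at most $\varrho e^{-\vartheta/U}$.

**One attempt.** Let $p_0,p_1,\dots$ be the iterates, and let $\mathcal A_j$ be the event that the attempt has not returned after $j$ steps. The initial point satisfies $1/2\le U\le3/2$. Its density is thus at most $K_1\varrho$, where $K_1=(3/2)^\gamma(2c)^n/\operatorname{vol}(B_1)$. By induction, for $\psi\ge0$,

$$\mathbb E\Big[\exp\Big(\sum_{i=1}^j\frac\vartheta{U(p_i)}\Big)\psi(p_j);\ \mathcal A_j\Big]\le K_1\int_{\mathcal O}\psi\varrho.\tag{12}$$

As in (6),

$$K_1\int_{U>x}\varrho\le2(2cr_0x)^n\Big(\frac3{2x}\Big)^\gamma.$$

Since $\gamma\ge4n\ln(3cr_0)$, the right side is at most $1/8$ for $x=6$, and at most $e^{3\gamma}/4$ for $x=1/4$.

Let $N=\lceil36\gamma/\vartheta\rceil$. By (12) and Markov's inequality, the probability that $\mathcal A_N$ occurs and more than half of $U(p_1),\dots,U(p_N)$ exceed $6$ is at most $1/4$. On the rest of $\mathcal A_N$, the exponential in (12) is at least $e^{\vartheta N/12}\ge e^{3\gamma}$. That event also has probability at most $1/4$.

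Each attempt therefore succeeds with probability at least $1/2$ and uses $O(cn\gamma\kappa)$ evaluations. Each success divides $V$ by at least $16$, which proves the theorem. $\square$
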